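\documentclass[a4paper,12pt,oneside]{amsart}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title[Lindley process with dependent free coordinates]{On recurrence of the Lindley process\\ with dependent free coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Lindley process describes waiting times in a system of queues. We attach to it a lattice random walk whose steps may depend in any way on the simultaneous steps of the queues, and we ask whether this dependence affects recurrence of the origin. The step law of the queues is arbitrary. We prove that dependence never creates recurrence. Nor does it destroy recurrence if the steps of the attached walk are not confined to a line, or if this walk is one-dimensional and attracted, without centring, to a stable law with jumps of both signs. For a centred one-dimensional walk of finite positive variance, the only exception occurs when the steps of some queue are a non-zero multiple of the steps of the walk. Otherwise the pair is recurrent exactly when $\e\sqrt{\sigma}=\infty$, where $\sigma$ is the exit time from the orthant of the walk driving the queues. For one-sided stable limits of index in $(1,2)$, and for the Gaussian limit with infinite variance, we give non-degenerate examples in which recurrence is lost.
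\end{abstract}

\maketitle

\section{Introduction}

Let $(Y_n,V_n)_{n\geq1}$ be independent copies of a random vector $(Y,V)$ in $\mathbb{R}^d\times\mathbb{Z}^q$, and put $S_n=Y_1+\cdots+Y_n$ and $Z_n=V_1+\cdots+V_n$. The Lindley process (LP) driven by $(S_n)$ is given by
\begin{align*}
W_0=0\quad\text{and}\quad W_n=\max\{W_{n-1}-Y_n,0\},\quad n\geq1,
\end{align*}
with the maximum taken coordinatewise. Its coordinates are waiting times in $d$ queues, and the free coordinates $Z_n$ may be pictured as accounts which every customer credits or debits. We call the Markov chain $(W_n,Z_n)$ recurrent if it visits the origin infinitely often a.s., and transient otherwise, cf. Remark \ref{rem:top}.

Let $(Z_n')$ be a copy of $(Z_n)$ independent of $(W_n)$. We call $(W_n,Z_n')$ the \emph{decoupled process}. It retains the dependence among the queues and only cuts the link between the queues and the free coordinates. This note is devoted to the following question.
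\begin{center}
\emph{Is $(W_n,Z_n)$ recurrent exactly when the decoupled process is?}
\end{center}
Write $u_n=\p(W_n=0)$ and $p_n=\p(Z_n=0)$. The truncated Green functions of the two processes are
\begin{align*}
\Gamma_N=\sum_{0\le n<N}\p(W_n=0,Z_n=0)\quad\text{and}\quad\Gamma_N^*=\sum_{0\le n<N}u_np_n,
\end{align*}
so we ask whether $\Gamma_\infty$ and $\Gamma_\infty^*$ are infinite simultaneously.

The process $(W_n,Z_n)$ was studied for $d=q=1$ by \textsc{Cygan and Kloas} \cite[Theorem 3.5]{CK}. For a positive recurrent LP and a centred walk $(Z_n)$ they proved recurrence whatever the dependence. For a null recurrent LP they assumed that $(Z_n)$ is independent of it, symmetric and of finite range. They then obtained recurrence if $Y$ has finite variance or is attracted to a stable law with positivity parameter $\rho>1/2$. \textsc{Kloas and Woess} \cite{KW} treated free coordinates attached to a positive recurrent walk with mirror reflection, and left the null recurrent case open.

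The known results on two queues suggest that dependence should matter. \textsc{Peign\'e and Woess} \cite{PW} showed, under moment and non-degeneracy conditions, that a centred two-dimensional LP is recurrent if and only if its steps are non-negatively correlated. Thus an arbitrarily weak dependence can destroy recurrence. Tails of the return times were later found by \textsc{da Costa, Menshikov and Wade} \cite{CMW}. On the other hand, a result of \textsc{Vysotsky} \cite[Proposition 2 and its corollary]{Vy} gives $\Gamma_N=\Gamma_N^*$ when $d=q=1$, the law of $Y$ is continuous and $(-Y,V)$ has the same law as $(Y,V)$. Also, if $(Y,V)$ is a centred planar vector with light tails, then $(W_n,Z_n)$ is a reflected walk in a half-plane. The Cauchy-like trace of such walks on a line is well understood, see \textsc{Uchiyama} \cite{Uc}.

We make no assumption on $d$ or on the law of $Y$. The answer involves the exit time
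\begin{align*}
\sigma=\inf\{n\geq1:S_n\notin[0,\infty)^d\}\in\mathbb{N}\cup\{\infty\}
\end{align*}
and reads as follows.

\smallskip
\noindent 1) For every law of $(Y,V)$, recurrence of $(W_n,Z_n)$ implies recurrence of the decoupled process (Proposition \ref{prop:general}).

\smallskip
\noindent 2) Let $q=1$, $\e V=0$ and $0<\e V^2<\infty$. The decoupled process is recurrent if and only if $\e\sqrt\sigma=\infty$. In that case $\Gamma_N/\Gamma_N^*\to\sqrt{1-r^2}$ for an explicit correlation coefficient $r$, and $(W_n,Z_n)$ is recurrent unless a coordinate of $Y$ is a non-zero multiple of $V$ (Theorem \ref{thm:var}).

\smallskip
\noindent 3) Let $q=1$ and let $(Z_n)$ be attracted, without centring, to a stable law of index $\alpha\in[1,2)$ with jumps of both signs. Then the two processes are of the same type (Theorem \ref{thm:stable}). This can fail for one-sided limits of any index in $(1,2)$ and for the Gaussian limit with infinite variance, even when $(Y,V)$ is not concentrated on a line (Example \ref{ex:fail}).

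\smallskip
\noindent 4) If the law of $V$ is not concentrated on a line, then the two processes are of the same type and $\Gamma_N=\Gamma_N^*+O(1+\log\Gamma_N^*)$. No moments are required (Theorem \ref{thm:plane}).

\smallskip
For one-dimensional walks $(Z_n)$ not covered by 2) or 3), Proposition \ref{prop:general} confines the exceptions to a critical range, but we do not classify them.

Since the LP need not have a scaling limit, we cannot use the local asymptotics of ladder epochs on which \cite{CK} rests, or the asymptotics of exit times used in \cite{PW}. We borrow instead the duality of stopping times from \textsc{Greenwood and Shaked} \cite{GS}, the cyclic shifts of \textsc{Dvoretzky and Motzkin} \cite{DM}, a variance inequality of \textsc{Dembo, Kagan and Shepp} \cite{DKS}, and the summation over scales of \textsc{Burkholder and Gundy} \cite{BG}. Lemma \ref{lem:mix} is a relative of the asymptotic independence of Gaussian and non-Gaussian stable components, cf. \textsc{Resnick and Greenwood} \cite{RG}.

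In Section \ref{sec:tools} we study the random walk $(Z_n)$ stopped at $\sigma$. Section \ref{sec:LP} contains the recurrence theorems and the examples.

\smallskip
\noindent\textit{Notation.} Throughout, $\nu=\sigma\wedge N$, $G_n=\sum_{k<n}p_k$ and $m_n=\sum_{k<n}u_k$. The first return time of $(W_n)$ to $0$ is $T$. Superscripts denote coordinates, and inequalities between vectors hold coordinatewise. The constant $C$ may change from line to line, and $f\asymp g$ means that $f/g$ is bounded away from $0$ and $\infty$. We put $\kappa=\sqrt{2/\pi}$.

\section{Decoupling tools for random walks}\label{sec:tools}

The goal of this section is Theorem \ref{thm:wald}, an asymptotic identity of Wald type for the first absolute moment of $Z_\nu$. We begin with three elementary facts.

\begin{lemma}\label{lem:basic}
{\rm(i)} $\p(W_n=0,Z_n=x)=\p(\sigma>n,Z_n=x)$ for all $n\geq0$ and $x\in\mathbb Z^q$.

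\noindent{\rm(ii)} $\p(\sigma=k,Z_k=x)\leq\p(Z_k=x)/k$ for all $k\geq1$ and $x\in\mathbb Z^q$.

\noindent{\rm(iii)} Let $R$ be the first return time of a Markov chain to its starting point, and let $\pi_k$ be the probability of being there at time $k$. Then $n\leq\e(R\wedge n)\sum_{k<n}\pi_k\leq2n$.
\end{lemma}

\begin{proof}
We have $W_n=0$ if and only if $S_n-S_k\geq0$ for all $k\leq n$. Reversing the first $n$ steps gives (i).

The $k$ cyclic shifts of the first $k$ steps have the same law and the same sum. For (ii) it is therefore enough to see that at most one of them satisfies $\sigma=k$. If the original sequence and its shift by $j$, $0<j<k$, both did, then $S_j\geq0$ and $S_k-S_j\geq0$. This gives $S_k\geq0$, a contradiction.

The last visit decomposition yields $\sum_{k+l=j}\pi_k\p(R>l)=1$ for all $j\geq 0$. The square $\{k,l<n\}$ lies between the triangles $\{k+l<n\}$ and $\{k+l<2n\}$, and (iii) follows.
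\end{proof}

Let $L_n=\#\{0\leq k<n:Z_k=0\}$. By the lemma $u_n=\p(\sigma>n)$, and
\begin{align}\label{eq:dual}
\Gamma_N=\e L_\nu,\qquad\Gamma_N^*=\e G_\nu,\qquad m_n=\e(\sigma\wedge n),\qquad n\leq m_n\,\e(T\wedge n)\leq2n.
\end{align}

We call a coordinate $Y^i$ \emph{diffusive} if it is centred and has finite positive variance.

\begin{lemma}\label{lem:diff}
If $Y^i$ is diffusive, then $\sup_N\e|S^i_\nu|<\infty$. If $\e\sqrt\sigma=\infty$, then any two diffusive coordinates are proportional.
\end{lemma}

\begin{proof}
By optional stopping $\e|S^i_\nu|=2\e(S^i_\nu)^-$. If $S^i_\nu<0$, then $S^i_\nu$ is the first strict descending ladder height of $(S^i_n)$. This height is integrable by \cite[Ch. XVIII, Sec. 5]{Fe}, which proves the first claim.

Suppose that $Y^1,Y^2$ are diffusive and not proportional, and let $\bar S_n=(S^1_n,S^2_n)$. There are $\delta>0$ and $n_0$ such that
\begin{align*}
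\p\Big(\min_{n\leq k\leq3n}|x+\bar S_k|\leq\delta\sqrt n\Big)\leq\frac1{16},\quad\text{for all }x\in\mathbb{R}^2,\ n\geq n_0.
\end{align*}
Indeed, otherwise this fails along sequences $\delta_l\to0$, $n_l\to\infty$ and $x_l$. By tightness $x_l/\sqrt{n_l}$ is bounded, so we may assume that it converges. Donsker's theorem then shows that a non-degenerate planar Brownian motion hits a fixed point during $[1,3]$ with positive probability, which is false.

The Markov property at time $n\geq n_0$ now gives
\begin{align*}
\e\big(|\bar S_\nu|;\,2n<\nu\leq4n\big)\geq\delta\sqrt n\,\Big(\p(2n<\nu\leq4n)-\tfrac1{16}\p(\nu>n)\Big).
\end{align*}
We sum over $n=2^l\geq n_0$ and use $\sum_{l:\,2^l<\nu}2^{l/2}\leq4\sqrt\nu$ to get $\e|\bar S_\nu|\geq\delta(\frac12-\frac14)\e\sqrt\nu-C$. The left side is bounded in $N$, whence $\e\sqrt\sigma<\infty$.
\end{proof}

The next lemma is the main step. Its error term is measured against the survival probability $u_a$, about whose behaviour almost nothing is assumed.

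\begin{lemma}\label{lem:mix}
Assume that $\e\sigma=\infty$. Let $U$ be a real function of $(Y,V)$ with $\e U=0$, $\e U^2=1$ and $\e(UY^i)=0$ for every diffusive $Y^i$. Put $X_n=U_1+\cdots+U_n$. Then for every $M$, as $a\to\infty$,
\begin{align*}
\e\big(|X_b-X_{2a}|;\,\sigma>c\big)=\kappa\sqrt{b-2a}\;u_c+o(\sqrt a\,u_a),
\end{align*}
uniformly in integers $b,c$ with $2a\leq b\leq c\leq Ma$.
\end{lemma}

\begin{proof}
It suffices to argue along sequences for which $b/a$ and $c/a$ converge. An a.s. constant coordinate of $Y$ must be non-negative and has no influence on $\sigma$, so we discard such coordinates. Let $I$ index the remaining coordinates with finite second moment, and $J$ those with infinite second moment. For $i\in I$ we have $\e Y^i\geq0$, since a negative mean would give $\e\sigma<\infty$. Define
\begin{gather*}
\zeta=\frac{|X_b-X_{2a}|}{\sqrt a},\qquad D^i=\max_{2a\leq n\leq c}(S^i_{2a}-S^i_n),\\
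h(y)=\p(\sigma>2a,\ S_{2a}\geq y\mid\sigma>a).
\end{gather*}
The pair $(\zeta,D)$ is independent of the first $2a$ steps, and $\{\sigma>c\}=\{\sigma>2a,\ S_{2a}\geq D\}$. Hence the expectation in the lemma equals $\sqrt a\,u_a\e(\zeta h(D))$, while $u_c=u_a\e h(D)$. We have $\e\zeta^2\leq M$, and $\e\zeta-\kappa\sqrt{(b-2a)/a}\to0$ by the central limit theorem. It remains to prove that
\begin{align}\label{eq:cov}
\Cov(\zeta,h(D))\to0.
\end{align}

\emph{Step 1: regularity of $h$.} Let $Q^i_a(w)=\sup_x\p(x\leq S^i_a\leq x+w)$. Since $S_{2a}-S_a$ is independent of the first $a$ steps,
\begin{align}\label{eq:mod}
|h(y)-h(\bar y)|\leq\sum_iQ_a^i(|y^i-\bar y^i|).
\end{align}
The inequality of \textsc{Esseen} \cite[Theorem 3.1]{Es} states that
\begin{align*}
Q^i_a(w)\leq Cw\,\big(a\,\e((\widetilde Y^i)^2\wedge w^2)\big)^{-1/2},\quad w>0,
\end{align*}
where $\widetilde Y^i$ is the difference of two independent copies of $Y^i$. Consequently,
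\begin{align}
&Q_a^i(w\sqrt a)\leq C(w+a^{-1/2})&&\text{for all $i$ and all $w\geq0$},\label{eq:Q1}\\
&Q_a^i(w\sqrt a)\to0&&\text{for $i\in J$ and every fixed $w$}.\label{eq:Q2}
\end{align}

\emph{Step 2: the coordinates in $I$.} We claim that
\begin{align}\label{eq:light}
\sup_{z\in\mathbb{R}^J}\big|\Cov(\zeta,h(D^I,z))\big|\to0.
\end{align}
If $i\in I$ and $\e Y^i>0$, then $D^i$ is stochastically bounded by $-\inf_nS^i_n<\infty$, so $D^i/\sqrt a\to0$ in probability. The other coordinates in $I$ are diffusive and uncorrelated with $U$. By Donsker's theorem, $(\zeta,D^I/\sqrt a)$ therefore converges in law to a pair of independent variables. Since $\zeta$ is bounded in $L^2$, the finite measures $\e(\zeta;\,D^I/\sqrt a\in\cdot\,)$ and $\e\zeta\;\p(D^I/\sqrt a\in\cdot\,)$ have the same weak limit.

Let $g(y)=h(\sqrt a\,y,z)$. By \eqref{eq:mod} and \eqref{eq:Q1}, $g$ is within $Ca^{-1/2}$ of the function $y\mapsto\inf_{\bar y}(g(\bar y)+C|y-\bar y|)$, which is $C$-Lipschitz and takes values in $[0,1]$. Weak convergence is uniform over such functions, and \eqref{eq:light} follows.

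\emph{Step 3: the coordinates in $J$.} Fix a large $K$. Let $B_n=\mathbf 1\{|Y_n|>K\}$ and $\xi_n=(Y_n^I,U_n)$. If $B_n=0$, put $\xi_n'=\xi_n$. If $B_n=1$, let $\xi'_n$ be a fresh independent sample from the law of $\xi_1$ given $B_1=0$. The sequence $(\xi'_n)$ is i.i.d. and independent of the sequence $(B_n,B_nY_n)$. Moreover $\eta_K=\|\xi_1-\xi'_1\|_2\to0$ as $K\to\infty$, because $\xi_1$ is square integrable.

Define $(\zeta',D')$ in the same way as $(\zeta,D^I)$, but from the steps $\xi_n'-\e\xi'_1+\e\xi_1$. Define $\widehat D$ in the same way as $D^J$, but from the steps
\begin{align*}
B_nY^J_n+(1-B_n)\,\e(Y_1^J\mid B_1=0).
\end{align*}
Then $(\zeta',D')$ and $\widehat D$ are independent. In both constructions the new steps differ from the old ones by centred i.i.d. vectors, of $L^2$-norm at most $\eta_K$ and $2K$ respectively. Doob's inequality gives, with $C$ independent of $K$ and $a$,
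\begin{align*}
\|\zeta-\zeta'\|_2+a^{-1/2}\|D^I-D'\|_2\leq C\eta_K,\qquad a^{-1/2}\|D^J-\widehat D\|_2\leq CK.
\end{align*}
By the second bound and \eqref{eq:mod}--\eqref{eq:Q2}, $h(D)-h(D^I,\widehat D)\to0$ in probability, and hence in $L^2$. By the first bound, \eqref{eq:mod} and \eqref{eq:Q1}, exchanging $(\zeta,D^I)$ and $(\zeta',D')$ changes each covariance below by at most $C\eta_K+o(1)$. Using independence in the second line, we obtain
\begin{align*}
|\Cov(\zeta,h(D))|&\leq|\Cov(\zeta',h(D',\widehat D))|+C\eta_K+o(1)\\
&\leq\sup_z|\Cov(\zeta',h(D',z))|+C\eta_K+o(1)\\
&\leq\sup_z|\Cov(\zeta,h(D^I,z))|+2C\eta_K+o(1).
\end{align*}
We let $a\to\infty$, apply \eqref{eq:light}, and then let $K\to\infty$. This proves \eqref{eq:cov}.
\end{proof}

Suppose that $q=1$, $\e V=0$, $v=\e V^2\in(0,\infty)$ and $\e\sqrt\sigma=\infty$. We set
\begin{align}\label{eq:r}
r=\begin{cases}|\mathrm{Corr}(V,Y^i)|&\text{if some coordinate $Y^i$ is diffusive},\\ 0&\text{if no coordinate is diffusive.}\end{cases}
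\end{align}
By Lemma \ref{lem:diff} the choice of $i$ is immaterial. Note that $r=1$ if and only if some coordinate of $Y$ is a.s. a non-zero constant multiple of $V$.

\begin{theorem}\label{thm:wald}
Let $q=1$, $\e V=0$, $v=\e V^2\in(0,\infty)$ and $\e\sqrt\sigma=\infty$. Then
\begin{align*}
\lim_{N\to\infty}\frac{\e|Z_{\sigma\wedge N}|}{\e\sqrt{\sigma\wedge N}}=\kappa\sqrt{v(1-r^2)}.
\end{align*}
If $r=1$, then the numerator is bounded.
\end{theorem}

\begin{proof}
We subtract from $V$ its orthogonal projection on a diffusive coordinate, if there is one. By Lemma \ref{lem:diff} this changes $\e|Z_\nu|$ by $O(1)$. If $r=1$, nothing remains. Otherwise the remainder is $\sqrt{v(1-r^2)}\,U$ with $U$ as in Lemma \ref{lem:mix}. Since $\e\sqrt\nu\to\infty$, we need to show that $\e|X_\nu|\sim\kappa\,\e\sqrt\nu$.

Fix $\varepsilon\in(0,1/2)$. For $j\geq j_0$, where $j_0$ is large and independent of $N$, put
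\begin{align*}
n_j=\lfloor(1+\varepsilon)^j\rfloor,\qquad a_j=\lfloor\varepsilon^3n_j\rfloor,\qquad A_j=\{n_j<\nu\leq n_{j+1}\}.
\end{align*}
In this proof $C$ does not depend on $\varepsilon$ or $N$. Summing geometric series gives, for $x,\vartheta>0$,
\begin{align}\label{eq:geom}
\sum_{j:\,n_j\leq x}\sqrt{n_j}\leq\frac{C\sqrt x}{\varepsilon},\qquad\sum_j\frac{x\wedge\vartheta n_j}{\sqrt{n_j}}\leq\frac{C\sqrt{\vartheta x}}{\varepsilon}.
\end{align}
The event $\{\nu\leq n_{j_0}\}$ contributes $O(1)$ to both $\e|X_\nu|$ and $\e\sqrt\nu$. On $A_j$ we write
\begin{align*}
X_\nu=X_{2a_j}+(X_{n_j}-X_{2a_j})+(X_\nu-X_{n_j}).
\end{align*}

The first term equals $X_{\nu\wedge2a_j}$, whose second moment is $\e(\nu\wedge2a_j)$. Two applications of the Cauchy--Schwarz inequality, followed by \eqref{eq:geom} with $\vartheta=2\varepsilon^3$, give
\begin{align*}
\sum_j\e(|X_{2a_j}|;A_j)\leq\Big(\sum_j\sqrt{n_j}\,\p(A_j)\Big)^{1/2}\Big(\sum_j\frac{\e(\nu\wedge2a_j)}{\sqrt{n_j}}\Big)^{1/2}\leq C\varepsilon^{1/4}\e\sqrt\nu.
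\end{align*}

The third term is bounded by $\omega_j=\max_{n_j\leq n\leq n_{j+1}}|X_n-X_{n_j}|$, which is independent of $\{\nu>n_j\}$. The variables $\omega_j/\sqrt{n_j}$ are bounded in $L^2$ and converge in law to $\sqrt\varepsilon\,\omega$, where $\omega$ is the maximal modulus of standard Brownian motion on $[0,1]$. As $\e\omega^4<\infty$, for $j_0$ large we have $\e(\omega_j;\,\omega_j>\varepsilon^{1/4}\sqrt{n_j})\leq C\varepsilon^{5/4}\sqrt{n_j}$. Hence, by \eqref{eq:geom},
\begin{align*}
\sum_j\e(\omega_j;A_j)\leq\varepsilon^{1/4}\e\sqrt\nu+C\varepsilon^{5/4}\sum_j\sqrt{n_j}\,\p(\nu>n_j)\leq C\varepsilon^{1/4}\e\sqrt\nu.
\end{align*}

We turn to the middle term. If $n_j\geq N$, then $A_j$ is empty. Otherwise $A_j$ is either $\{\sigma>n_j\}$ or $\{\sigma>n_j\}\setminus\{\sigma>n_{j+1}\}$, and $u_{a_j}=\p(\nu>a_j)$. Lemma \ref{lem:mix} provides numbers $\delta_j\to0$, independent of $N$, such that
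\begin{align*}
\Big|\e(|X_{n_j}-X_{2a_j}|;A_j)-\kappa\sqrt{n_j-2a_j}\;\p(A_j)\Big|\leq\delta_j\sqrt{a_j}\,\p(\nu>a_j).
\end{align*}
For fixed $\varepsilon$ we have $\sum_j\sqrt{a_j}\,\p(\nu>a_j)=O(\e\sqrt\nu)$, so these errors add up to $o(\e\sqrt\nu)$ as $N\to\infty$. Finally, $|\sqrt{n_j-2a_j}-\sqrt\nu|\leq C\varepsilon\sqrt\nu$ on $A_j$. Altogether
\begin{align*}
\limsup_{N\to\infty}\Big|\frac{\e|X_\nu|}{\e\sqrt\nu}-\kappa\Big|\leq C\varepsilon^{1/4},
\end{align*}
and we let $\varepsilon\to0$.
\end{proof}

\section{Lindley process with free coordinates}\label{sec:LP}

We first record what holds with no assumptions at all.

\begin{proposition}\label{prop:general}
For every law of $(Y,V)$ and every $N\geq1$,
\begin{align*}
\tfrac12u_NG_N\leq\Gamma_N\leq4\Gamma_N^*.
\end{align*}
In particular, if $(W_n,Z_n)$ is recurrent, then so is the decoupled process. The two processes can be of different types only if $\sum_nu_np_n=\infty$ and $\sup_nu_nG_n<\infty$.
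\end{proposition}

\begin{proof}
For $j\geq0$ let $n_j=\inf\{n\geq0:G_{n+1}\geq2^j\}$. From any starting point, the expected number of visits of the walk to $0$ at the first $l$ instants is at most $G_l$. Given the past at time $n_j<\infty$, the expected number of visits during $[n_j,n_{j+1})$ is thus at most $G_{n_{j+1}}\leq2^{j+1}$. By \eqref{eq:dual},
\begin{align*}
\Gamma_N\leq\sum_j2^{j+1}\p(\nu>n_j)\leq\sum_j2^{j+1}\p(G_\nu\geq2^j)\leq4\,\e G_\nu.
\end{align*}
Next, let $R_1,R_2,\ldots$ be the lengths of the excursions of $(Z_n)$ from $0$. Then $\nu\leq\sum_{j\leq L_\nu}(R_j\wedge N)$, and the event $\{L_\nu\geq j\}$ is determined when the $j$-th excursion starts. The strong Markov property and Lemma \ref{lem:basic}(iii) give
\begin{equation*}
Nu_N\leq\e\nu\leq\Gamma_N\,\e(R_1\wedge N)\leq2N\Gamma_N/G_N.\qedhere
\end{equation*}
\end{proof}

The range left open by the proposition contains the most basic example: one diffusive queue together with one centred free coordinate of finite variance.

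\subsection*{One free coordinate with finite variance}\hspace*{\fill}

\begin{theorem}\label{thm:var}
Let $q=1$, $\e V=0$ and $0<\e V^2<\infty$, the law of $(Y,V)$ being otherwise arbitrary.

\noindent{\rm(i)} The decoupled process is recurrent if and only if $\e\sqrt\sigma=\infty$.

\noindent{\rm(ii)} The process $(W_n,Z_n)$ is recurrent if and only if $\e\sqrt\sigma=\infty$ and no coordinate of $Y$ is a.s. a non-zero constant multiple of $V$.

\noindent{\rm(iii)} If $\e\sqrt\sigma=\infty$, then $\Gamma_N/\Gamma_N^*\to\sqrt{1-r^2}$, with $r$ given by \eqref{eq:r}.
\end{theorem}

\begin{proof}
Dividing $V$ by an integer, we may assume that its support generates $\mathbb{Z}$. Put $v=\e V^2$. By \textsc{Spitzer} \cite[Sec. 28--29]{Sp}, the potential kernel $\mathfrak a(x)=\sum_{n\geq0}(p_n-\p(Z_n=-x))$ exists and satisfies
\begin{align*}
\e\,\mathfrak a(x+V)=\mathfrak a(x)+\mathbf 1\{x=0\},\qquad\mathfrak a(x)\sim|x|/v\quad\text{as }|x|\to\infty.
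\end{align*}
Thus $\mathfrak a(Z_n)-L_n$ is a martingale started at $0$. In particular $G_n=\e\,\mathfrak a(Z_n)\sim\kappa\sqrt{n/v}$. Since $\Gamma_N^*=\e G_\nu$, this proves (i). If $\e\sqrt\sigma<\infty$, then $(W_n,Z_n)$ is transient by Proposition \ref{prop:general}.

Let $\e\sqrt\sigma=\infty$. Then $\Gamma_N^*\sim\kappa v^{-1/2}\e\sqrt\nu$, and optional stopping gives $\Gamma_N=\e\,\mathfrak a(Z_\nu)$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\big|\mathfrak a(x)-|x|/v\big|\leq\varepsilon|x|+C_\varepsilon$. Theorem \ref{thm:wald} therefore yields
\begin{align*}
\Gamma_N=\big(\kappa v^{-1/2}\sqrt{1-r^2}+o(1)\big)\,\e\sqrt\nu.
\end{align*}
This proves (iii), and recurrence when $r<1$. If $r=1$, then $\e|Z_\nu|$ is bounded, and so is $\Gamma_N$.
\end{proof}

For a single queue the criterion becomes explicit.

\begin{corollary}\label{cor:one}
Let $d=q=1$, $\e V=0$ and $0<\e V^2<\infty$, and suppose that $Y$ is not a non-zero multiple of $V$. Then $(W_n,Z_n)$ is recurrent if and only if
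\begin{align*}
\sum_{n\geq1}\frac1n\exp\Big(\sum_{k=1}^n\frac{\p(S_k\geq0)-1/2}{k}\Big)=\infty.
\end{align*}
This holds if $Y$ is symmetric, if $Y$ is centred with finite variance, or if $\p(S_n\geq0)\to\rho>1/2$. It fails if $\p(S_n\geq0)\to\rho<1/2$.
\end{corollary}

\begin{proof}
Sparre Andersen's identity \cite[Ch. XII, Sec. 7]{Fe} reads
\begin{align*}
\sum_{k\geq0}s^ku_k=\exp\Big(\sum_{k\geq1}\frac{s^k}k\,\p(S_k\geq0)\Big).
\end{align*}
Take $s=1-1/n$. The left side equals $n\,\e(1-s^\sigma)\asymp m_n$, and the exponent is $\sum_{k\leq n}\p(S_k\geq0)/k+O(1)$. The series in the corollary is thus comparable with $\sum_nn^{-3/2}\e(\sigma\wedge n)\asymp\e\sqrt\sigma$. In the diffusive case the series $\sum_k(\p(S_k>0)-1/2)/k$ converges \cite[Ch. XVIII, Sec. 5]{Fe}. The other cases are immediate.
\end{proof}

Thus parts 2 and 3 of \cite[Theorem 3.5]{CK} remain true for every centred walk $(Z_n)$ of finite positive variance and for every dependence short of proportionality.

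\subsection*{One free coordinate with heavy tails}\hspace*{\fill}

Let $q=1$. We assume that for some $b_n>0$ the law of $Z_n/b_n$ converges to the law with characteristic function $e^{-\Psi}$, where
\begin{align}\label{eq:stable}
\Psi(t)=|t|^\alpha e^{i\theta\sgn t},\qquad1\leq\alpha<2,\qquad|\theta|<(2-\alpha)\pi/2.
\end{align}
The strict inequality for $\theta$ says that the limit has jumps of both signs. For $\alpha<1$ there is nothing to prove, since $(Z_n)$ is then transient.

\begin{theorem}\label{thm:stable}
Under assumption \eqref{eq:stable}, and for an otherwise arbitrary law of $(Y,V)$, the following are equivalent:

\noindent{\rm(i)} $(W_n,Z_n)$ is recurrent;

\noindent{\rm(ii)} the decoupled process is recurrent;

\noindent{\rm(iii)} $\sum_{n\geq1}\p(\sigma>n)/b_n=\infty$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:general}, (i) implies (ii). The local limit theorem \cite[\S 50]{GK} gives $p_n\leq C/b_n$, so (ii) implies (iii).

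Assume (iii). Then $\sum u_n=\infty$, so $T<\infty$ a.s. Set
\begin{align*}
\psi(t)=1-\e e^{itV},\qquad F(t)=1-\e e^{itZ_T},\qquad\widehat F(t)=1-\e(e^{itZ_\sigma};\sigma<\infty).
\end{align*}
The sequence $(b_n)$ is regularly varying of index $1/\alpha$, and $n\psi(t/b_n)\to\Psi(t)$ locally uniformly. Hence $\psi(\delta t)/|\psi(\delta)|\to\Psi(t)$ as $\delta\downarrow0$.

We first recall the factorization from \cite{GS}. For $0<s<1$, Lemma \ref{lem:basic}(i) gives
\begin{align*}
\frac1{1-\e(s^Te^{itZ_T})}=\sum_{n\geq0}s^n\e(e^{itZ_n};\sigma>n)=\frac{1-\e(s^\sigma e^{itZ_\sigma};\sigma<\infty)}{1-s\,\e e^{itV}}.
\end{align*}
The first equality comes from decomposing at the returns of the LP to $0$, and the second from telescoping. Letting $s\uparrow1$ we get $F\widehat F=\psi$. In particular $F(t)\neq0$ for small $t\neq0$.

Put $F^*(\delta)=\sup_{|t|\leq2\delta}|F(t)|$. Since $1-\e e^{itZ_{T\wedge n}}=\psi(t)\sum_{k<n}\e(e^{itZ_k};T>k)$, we have
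\begin{align*}
|F(t)|\leq|\psi(t)|\,\e(T\wedge n)+2\p(T>n)\leq(n|\psi(t)|+2)\,\e(T\wedge n)/n.
\end{align*}
With \eqref{eq:dual} this yields
\begin{align}\label{eq:upper}
F^*(1/b_n)\leq C/m_n.
\end{align}

The key claim is that for all small $\delta>0$
\begin{align}\label{eq:sector}
F^*(\delta)\leq\frac C\delta\int_\delta^{2\delta}\re F(t)\,\mathrm{d}t.
\end{align}
Suppose not. As $\int_1^2(1-\cos tx)\,\mathrm{d}t\asymp1\wedge x^2$, there are $\delta_k\to0$ with $\e(1\wedge(\delta_kZ_T)^2)=o(F^*(\delta_k))$. The bound $|1-e^{itx}+itx\mathbf 1\{|x|\leq1\}|\leq(2+t^2)(1\wedge x^2)$ then shows that
\begin{align*}
F(\delta_kt)/F^*(\delta_k)=-it\mu_k+o(1),
\end{align*}
locally uniformly in $t$, with real numbers $\mu_k$. The definition of $F^*$ forces $|\mu_k|\to1/2$, and we pass to a subsequence along which $\mu_k\to\pm1/2$. Let $\lambda_k=F^*(\delta_k)/(2|\psi(\delta_k)|)$. The factorization gives, for $t\neq0$,
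\begin{align*}
\lambda_k\widehat F(\delta_kt)\to g(t)=|t|^{\alpha-1}e^{i\theta'\sgn t},\qquad\theta'=\theta\pm\pi/2.
\end{align*}
By \eqref{eq:stable} we have $(\alpha-1)\pi/2<|\theta'|<\pi$.

Each function $\exp(-\lambda_k\widehat F(\delta_kt))$ is the Fourier transform of a possibly defective compound Poisson law. Take a vague limit point of these laws. Testing against Schwartz functions shows that its Fourier transform equals $e^{-g}$ almost everywhere, and thus for all $t\neq0$. If $\alpha=1$ this is impossible, because $0<|\sin\theta'|\leq1$ makes $e^{-g}$ jump at $0$. If $\alpha>1$, the limit is a strictly stable law of index $\alpha-1\in(0,1)$. Such a law requires $|\theta'|\leq(\alpha-1)\pi/2$, see \cite[Ch. XVII, Sec. 3]{Fe}. This contradiction proves \eqref{eq:sector}.

Now take $\delta=1/b_n$ with $n=2^j$ large. By \eqref{eq:sector}, \eqref{eq:upper} and the monotonicity of $(u_k)$,
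\begin{align*}
\int_\delta^{2\delta}\re\frac1{F(t)}\,\mathrm{d}t\geq\frac{\delta}{CF^*(\delta)}\geq\frac{m_n}{Cb_n}\geq\frac1C\sum_{n\leq k<2n}\frac{u_k}{b_k}.
\end{align*}
These intervals of integration have bounded overlap, since $b_{2n}/b_n\to2^{1/\alpha}$. Finally, $\Gamma_\infty$ is the Green function at $0$ of the random walk with step $Z_T$, that is
\begin{align*}
\Gamma_\infty=\lim_{s\uparrow1}\frac1{2\pi}\int_{-\pi}^\pi\re\frac1{1-s(1-F(t))}\,\mathrm{d}t.
\end{align*}
The integrand is non-negative, so Fatou's lemma and (iii) give $\Gamma_\infty=\infty$.
\end{proof}

The boundary case $|\theta|=(2-\alpha)\pi/2$, $1<\alpha\leq2$, cannot be included, even if proportionality is ruled out.

\begin{example}\label{ex:fail}
Let $d=q=1$. Let $Y\leq1$ be centred and integer-valued with $\p(Y=0)>0$, and suppose that for some $c>0$, as $k\to\infty$,
\begin{align*}
\p(Y=-k)\sim ck^{-1-\alpha}\quad(1<\alpha<2)\qquad\text{or}\qquad\p(Y=-k)\sim ck^{-3}\log^2k\quad(\alpha=2).
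\end{align*}
Then $S_n/b_n$ has a spectrally negative stable limit or a Gaussian limit, with $b_n=n^{1/\alpha}$ or $b_n=(n\log^3(n+1))^{1/2}$ respectively. Put $V=Y+\xi$, where $\xi$ is uniform on $\{-1,0,1\}$ and independent of $Y$. The vector $(Y,V)$ is not concentrated on a line, and $Z_n/b_n$ has the same limit as $S_n/b_n$. By the local limit theorem $p_n\asymp\p(S_n=1)\asymp1/b_n$.

Let $\tau\geq T$ be the first strict ascending ladder epoch of $(S_n)$. Lemma \ref{lem:basic}(ii), applied to $(-Y,Y)$, gives $\p(\tau=n)\leq\p(S_n=1)/n\leq C/(nb_n)$. Hence $\e\sqrt T<\infty$ and $\e(T\wedge n)\leq Cn/b_n$. By \eqref{eq:dual}, $m_n\geq b_n/C$, and Kronecker's lemma forces $\sum u_n/b_n=\infty$. So the decoupled process is recurrent.

On the other hand, $Z_T=S_T+\xi_1+\cdots+\xi_T$, where $S_T\in\{0,1\}$ has positive mean. The sum $\xi_1+\cdots+\xi_T$ is integrable and centred, because $T$ is independent of $(\xi_n)$ and $\e\sqrt T<\infty$. The walk with step $Z_T$ thus has a positive drift, and $(W_n,Z_n)$ is transient. Replacing $V$ by $-V$ gives spectrally positive examples.
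\end{example}

\subsection*{Free coordinates in higher dimensions}\hspace*{\fill}

Suppose that the law of $V$ is not concentrated on an affine line. Then there is $A\geq1$ such that
\begin{align}\label{eq:H}
\sup_x\p(Z_n=x)\leq\frac A{n+1},\quad n\geq0.
\end{align}
To see this well-known bound, fix three non-collinear atoms of $V$. Condition on the set of times at which one of them is used, and on all other steps. If there are $M$ such times, then $Z_n$ is an injective function of a trinomial vector whose atoms are at most $C/(M+1)$. Averaging over the binomial variable $M$ gives \eqref{eq:H}.

\begin{theorem}\label{thm:plane}
Assume \eqref{eq:H}, the law of $(Y,V)$ being otherwise arbitrary. There is $C$, depending only on $A$, such that for all $N\geq1$
\begin{align*}
\sum_{n<N}\big|\p(W_n=0,Z_n=0)-\p(W_n=0)\,\p(Z_n=0)\big|\leq C(1+\log\Gamma_N^*).
\end{align*}
In particular, $(W_n,Z_n)$ is recurrent if and only if the decoupled process is, and in that case $\Gamma_N\sim\Gamma_N^*$.
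\end{theorem}

\begin{proof}
Let $f_k=\p(\sigma=k)$ and $\Delta_{k,n}=\p(\sigma=k,Z_n=0)-f_kp_n$ for $1\leq k\leq n$. By Lemma \ref{lem:basic}(i), the $n$-th term of the sum is $|\sum_{k\leq n}\Delta_{k,n}|$. We use three estimates:
\begin{align}
|\Delta_{k,n}|&\leq p_n/k,\label{eq:a}\\
|\Delta_{k,n}|&\leq Af_k/(n-k+1),\label{eq:b}\\
|\Delta_{k,n}|&\leq\sqrt{8Af_kp_n}/n,\qquad\text{if }n\geq2k.\label{eq:c}
\end{align}
In \eqref{eq:a} and \eqref{eq:b}, each of the two non-negative terms of $\Delta_{k,n}$ obeys the stated bound. This follows from the Markov property at time $k$, combined with Lemma \ref{lem:basic}(ii) and \eqref{eq:H} respectively.

For \eqref{eq:c} put $g(x)=\p(Z_{n-k}=-x)-p_n$, so that $\Delta_{k,n}=\e(g(Z_k);\sigma=k)$. The Cauchy--Schwarz inequality and Lemma \ref{lem:basic}(ii) give
\begin{align*}
\Delta_{k,n}^2\leq f_k\,\e g(Z_k)^2/k.
\end{align*}
We bound $\e g(Z_k)^2$ in the manner of \cite{DKS}. Let $H$ be the conditional probability of $\{Z_n=0\}$ given the first $\lfloor n/2\rfloor$ steps. Then $0\leq H\leq2A/n$ and $\e H=p_n$, so $\Var H\leq2Ap_n/n$. These steps contain $\lfloor n/(2k)\rfloor\geq n/(4k)$ disjoint blocks of length $k$. The conditional expectations of $H-p_n$ given single blocks are its projections on mutually orthogonal subspaces of $L^2$, and each has the law of $g(Z_k)$. Bessel's inequality yields $\e g(Z_k)^2\leq8Akp_n/n^2$, and \eqref{eq:c} follows.

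Since $G_k\geq1$ and $p_n=G_{n+1}-G_n\leq A/(n+1)$, we also have
\begin{align}\label{eq:G}
G_{n+1}\leq CG_k\big(1+\log(n/k)\big)\quad(1\leq k\leq n),\qquad\sum_{n\geq1}\frac{p_n}{G_{n+1}^2}\leq1.
\end{align}
Set $h_k=G_k^4$. We split the pairs $1\leq k\leq n<N$ into three ranges.

\emph{Range $n-k<k/h_k$.} Here $k>n/2$, so by \eqref{eq:G} at most $1+Cn/G_{n+1}^4$ values of $k$ occur for a given $n$. By \eqref{eq:a} this range contributes at most
\begin{align*}
C\sum_{n\geq1}p_n\Big(\frac1n+\frac1{G_{n+1}^4}\Big)\leq C.
\end{align*}

\emph{Range $k/h_k\leq n-k<kh_k$.} By \eqref{eq:b} and Jensen's inequality the contribution is at most
\begin{align*}
A\sum_{k<N}f_k(1+2\log h_k)\leq A(1+8\,\e\log G_\nu)\leq A(1+8\log\Gamma_N^*).
\end{align*}

\emph{Range $n-k\geq kh_k$.} Here $n\geq2k$. We use \eqref{eq:c} together with
\begin{align*}
\frac{2\sqrt{f_kp_n}}n\leq\frac{f_k\sqrt{kh_k}}{n^{3/2}}+\frac{p_n}{G_k^2\sqrt{kn}}.
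\end{align*}
Summing the first term over $n\geq kh_k+1$ and then over $k$ gives at most $2$. By \eqref{eq:G}, the sum of the second term is at most
\begin{align*}
C\sum_{n\geq1}\frac{p_n}{G_{n+1}^2}\sum_{k=1}^n\frac{(1+\log(n/k))^2}{\sqrt{kn}}\leq C\int_0^1\frac{(1-\log x)^2}{\sqrt x}\,\mathrm{d}x<\infty.
\end{align*}
Adding the three contributions completes the proof.
\end{proof}

If $q=2$ and $V$ is centred with a finite non-singular covariance matrix, then $G_n\asymp1+\log n$. The theorem then says that $(W_n,Z_n)$ is recurrent if and only if $\e\log\sigma=\infty$. This can happen for a null recurrent LP.

\begin{example}
Let $d=1$, and let $Y\leq1$ be centred and integer-valued with $\p(Y<-x)\sim c/(x\log^2x)$ for some $c>0$. The LP is null recurrent, and $\e e^{\lambda Y}-1\sim c\lambda/\log(1/\lambda)$ as $\lambda\downarrow0$. Let $\tau\geq T$ be the hitting time of $1$ by $(S_n)$. Optional stopping gives $\e s^\tau=e^{-\lambda}$ when $\lambda>0$ and $\e e^{\lambda Y}=1/s$. Taking $s=1-1/n$ we get
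\begin{align*}
\e(T\wedge n)\leq Cn(1-\e s^\tau)\leq C\log n.
\end{align*}
By \eqref{eq:dual}, $m_n\geq n/(C\log n)$. Hence $\sum m_n/n^2=\infty$, which is equivalent to $\e\log\sigma=\infty$. This LP therefore stays recurrent when a centred planar walk with finite non-singular covariance is attached to it, whatever the dependence.
\end{example}

\begin{remark}\label{rem:top}
Suppose, as in \cite{PW}, that $\p(Y\in(0,\infty)^d)>0$. Then transience in our sense means that $|W_n|+|Z_n|\to\infty$ a.s. Indeed, for every $K$ there are $l$, $z$ and $\varepsilon>0$ such that, with probability at least $\varepsilon$, the next $l$ steps send all of $[0,K]^d$ to $0$ and shift the free coordinates by $z$. The Green function of a possibly killed random walk is largest at the origin, so for every $x$
\begin{align*}
\varepsilon\sum_n\p(W_n\in[0,K]^d,\,Z_n=x)\leq\sum_n\p(W_n=0,\,Z_n=x+z)\leq\Gamma_\infty.
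\end{align*}

Suppose in addition that $Y^i\leq K$ for all $i$. Consider the mirror-reflected walk defined coordinatewise by $\widetilde W_0=0$ and $\widetilde W_n=|\widetilde W_{n-1}-Y_n|$. Induction gives $W^i_n\leq\widetilde W^i_n\leq W^i_n+K$, cf. the comparison in \cite{PW}. Thus $(\widetilde W_n,Z_n)$ returns infinitely often to some bounded set if and only if $(W_n,Z_n)$ is recurrent. For such steps, Theorems \ref{thm:var}, \ref{thm:stable} and \ref{thm:plane} give criteria in the null recurrent case of the problem raised in \cite{KW}.
\end{remark}

\end{document}
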